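# A Short Proof of Non-Convergence in the Repellor Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bell, Linsefors, Oesterheld and Skalse (2021) gave a three-armed bandit with policy-dependent rewards, the Repellor Problem, in which the policy of a value-based learner almost surely fails to converge. We give a short, self-contained proof. As in their argument, rewards are bounded and noisy, the agent is greedy and accurate in the limit, and its policy amplifies small differences between Q-values. Their proof uses a martingale central limit theorem on doubly exponential blocks of time. Ours uses the first two moments of a single product. It applies to every deterministic learning rate that is shared across actions and not eventually zero, and to random rates within constant factors of one. The original argument needs a rate of order $1/t$.

## 1 Introduction

Suppose an agent plays a bandit that can inspect its policy and set the rewards accordingly. When the agent shifts probability towards an action that looks good, it changes the values it is trying to learn. Does this process ever settle?

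Bell et al. (2021) show that a learner that is greedy and accurate in the limit can settle only on a *strongly ratifiable* policy, meaning one whose actions are optimal for the rewards that the policy itself induces. Their Theorem 6 then shows that a learner may fail to settle even though such a policy exists. That theorem has the most demanding proof in their paper, and it is the one we reprove. We also prove the forms of their ratifiability and Q-value convergence theorems on which it rests.

### 1.1 Setting

In a bandit *Newcomblike decision process*, the distribution of the reward $R(a,\pi)$ depends both on the action $a$ and on the policy $\pi$ from which $a$ was drawn. Write $q_\pi(a)=\mathbb E[R(a,\pi)]$. A policy $\pi$ is strongly ratifiable if every action in its support maximises $q_\pi$.

The **Repellor Problem** has actions $1,2,3$, read modulo $3$, and mean rewards

$$
q_\pi(i)=\pi(i+1)+K(\pi)\,\pi(i),\qquad K(\pi)=4\cdot13^3\prod_{j=1}^3\max\{\pi(j)-\tfrac14,\,0\}.
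$$

Let $u=(\frac13,\frac13,\frac13)$. We use only that $K$ is continuous and non-negative, that it vanishes when some $\pi(j)=0$, and that $K(u)=4(13/12)^3>4$.

Rewards are bounded and noisy. Precisely, all rewards and initial Q-values lie in a fixed interval of length $B$, and $\operatorname{Var}R(a,\pi)\ge\sigma^2>0$ for all $a$ and all $\pi$ near $u$.

The history $\mathcal F_t$ before round $t$ determines the agent's Q-values $Q_t$, policy $\pi_t$ and learning rate $\alpha_t\in[0,1]$. The agent draws $a_t\sim\pi_t$, receives $r_t\sim R(a_t,\pi_t)$, and sets

$$
Q_{t+1}(a)=Q_t(a)+\alpha_t\mathbf 1[a_t=a]\,\bigl(r_t-Q_t(a)\bigr). \tag{1}
$$

Thus the Q-values stay in the same interval. We write $\mathbb E_t$ and $\mathbb P_t$ for expectation and probability given $\mathcal F_t$.

### 1.2 Related work

The example and the theorem are due to Bell et al. (2021). We keep their overall plan, which is to identify the only possible limit and then show that the differences between Q-values cannot vanish. We also reuse their short argument that limits are ratifiable.

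That noise prevents convergence to a repelling point is a classical principle of stochastic approximation; see Pemantle (1990), Brandière and Duflo (1996), Tarrès (2000) and Renlund (2010). The usual proof has two stages. The process first gets a certain distance from the point, and then has a fixed chance of never returning. The closest general result to our Lemma 2 is Theorem 2.2.1 of Raimond and Tarrès (2023). It allows unbounded noise and error terms, assumes square-summable noise weights, and is derived from a theorem in continuous time. Satpathy (2026) gives a related cyclic example for a different learning model.

The principle behind Lemma 2 is therefore known, and our contribution is the short proof. Its ingredients are also standard: exponential tilting as in Wald's martingale, the Paley–Zygmund use of Cauchy–Schwarz, and a closing appeal to Lévy's zero–one law, which is customary in this literature.

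## 2 Non-convergence of policies

**Theorem 1** (Bell et al., 2021, Theorem 6). *Suppose an agent plays the Repellor Problem, with bounded, noisy rewards and update rule (1), and that the following hold.*

1. *There are constants $\kappa>0$ and $\bar\alpha_t\ge0$, with infinitely many $\bar\alpha_t$ non-zero, such that $\kappa\bar\alpha_t\le\alpha_t\le\bar\alpha_t$.*
2. *The agent is greedy in the limit: $\mathbb P\bigl(Q_t(a_t)\le\max_aQ_t(a)-\delta\bigr)\to0$ for every $\delta>0$.*
3. *Its Q-values are accurate in the limit: almost surely, if $\pi_t\to\pi_\infty$ then $Q_t\to q_{\pi_\infty}$.*
4. *Almost surely, if $i\ne j$ and both $\pi_t(i)$ and $\pi_t(j)$ have positive limits, then*
$$
\frac{\pi_t(i)-\pi_t(j)}{Q_t(i)-Q_t(j)}\to\infty,
$$
*where times with $Q_t(i)=Q_t(j)$ are skipped.*

*Then, almost surely, $\pi_t$ does not converge.*

Condition 4 is the displayed hypothesis of the original theorem. Conditions 2 and 3 are the hypotheses of Bell et al.'s Theorem 2, which their proof of Theorem 6 invokes. Condition 3 is where exploration enters, and Appendix A derives it from the usual step-size conditions. The variance bound makes precise their appeal to stochastic rewards. Section 4 shows that none of greediness, accuracy and noise can be dropped.

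The original statement does not specify a schedule for the learning rate. Its proof needs a rate of order $1/t$, because their Lemma 13 asks for increments $O(1/t)$ with conditional variance $\Omega(1/t^2)$. Condition 1 includes these rates, as well as every deterministic schedule that is not eventually zero.

## 3 Proof of Theorem 1

We begin with a lemma saying that a non-negative process cannot tend to zero if it keeps moving and has no downward drift. Besides basic inequalities, the proof uses only Lévy's zero–one law: if $G\in\sigma(\bigcup_t\mathcal F_t)$, then $\mathbb P_t(G)\to\mathbf 1_G$ almost surely (Williams, 1991, Chapter 14).

**Lemma 2.** *Let $X_t\ge0$ be an adapted process whose increments $\Delta_t=X_{t+1}-X_t$ satisfy $|\Delta_t|\le b_t$, where the $b_t$ are constants and infinitely many are non-zero. Let $c>0$. Then the following event has probability zero: $X_t\to0$, and for all large $t$,*

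$$
\mathbb E_t[\Delta_t]\ge0\quad\text{and}\quad\mathbb E_t[\Delta_t^2]\ge c\,b_t^2. \tag{2}
$$

*Proof.* Fix $T$, and let $G$ be the event that $X_t\to0$ and (2) holds for all $t\ge T$. It suffices to show that $\mathbb P(G)=0$. Fix $m\ge T$, and for large $n$ put

$$
\lambda_n=\Bigl(\sum_{t=m}^{n-1}b_t^2\Bigr)^{-1/2},\qquad
Z_n=\prod_{t=m}^{n-1}\frac{e^{\lambda_n\Delta_t}}{\mathbb E_t[e^{\lambda_n\Delta_t}]}.
$$

The factor with index $t$ has conditional mean $1$ and lies between $e^{-2\lambda_nb_t}$ and $e^{2\lambda_nb_t}$. Since $\lambda_nb_t\le1$, it is within $7\lambda_nb_t$ of $1$, so its conditional second moment is at most $1+49\lambda_n^2b_t^2$. By the tower property,

$$
\mathbb E_m[Z_n]=1,\qquad \mathbb E_m[Z_n^2]\le e^{49}. \tag{3}
$$

Now $e^x\ge1+x+x^2/3$ for $|x|\le1$. So on $G$ the denominators in $Z_n$ multiply to at least $\prod_t(1+c\lambda_n^2b_t^2/3)\ge1+c/3$. The numerators multiply to $e^{\lambda_n(X_n-X_m)}\le e^{\lambda_nX_n}$, and this bound tends to $1$ on $G$ because $\lambda_n$ is non-increasing. Hence, with $\rho=1/(1+c/4)<1$,

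$$
\text{on }G,\qquad Z_n\le\rho\ \text{ for all large }n. \tag{4}
$$

On the other hand, (3) and Cauchy–Schwarz give

$$
1=\mathbb E_m[Z_n]\le\rho+\sqrt{e^{49}\,\mathbb P_m(Z_n>\rho)}.
$$

Thus $\mathbb P_m(Z_n\le\rho)\le1-\eta$, where $\eta=(1-\rho)^2e^{-49}>0$. By (4) and Fatou's lemma, $\mathbb P_m(G)\le1-\eta$. Since $\eta$ does not depend on $m$, Lévy's law gives $\mathbf 1_G\le1-\eta$ almost surely. So $\mathbb P(G)=0$. ∎

*Proof of Theorem 1.*

**The only possible limit is $u$.** Almost surely, any limit $p$ of $\pi_t$ is strongly ratifiable. Otherwise there are an action $a$ and a $\delta>0$ such that, with positive probability, $\pi_t\to p$ with $p(a)>0$ and $q_p(a)<\max q_p-\delta$. On that event, condition 3 gives, for large $t$,

$$
\mathbb P_t\bigl(Q_t(a_t)\le\max Q_t-\delta\bigr)\ge\pi_t(a)\to p(a)>0.
$$

By Fatou's lemma, this contradicts condition 2.

Let $p$ be strongly ratifiable, and write $K=K(p)$. If $p$ had a zero entry, then $K=0$ and $p(i)>0=p(i+1)$ for some $i$. This is impossible, because then $q_p(i)=0<p(i)=q_p(i-1)$. So $p$ has full support, and the three values $q_p(i)$ all equal their average $(1+K)/3$. In terms of $x_i=p(i)-\frac13$, this says that $x_{i+1}=-Kx_i$. Going once around the cycle gives $x_i=-K^3x_i$, and so $p=u$.

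It remains to show that the event $C=\{\pi_t\to u\}$ has probability zero. We apply Lemma 2 to the range of the Q-values,

$$
X_t=\max_aQ_t(a)-\min_aQ_t(a).
$$

Each round changes one Q-value by at most $B\alpha_t$, so $|\Delta_t|\le b_t:=B\bar\alpha_t$.

Almost surely on $C$, the vector $Q_t$ tends to the constant vector $q_u$. Hence $X_t\to0$, and the errors $e_t(a)=q_{\pi_t}(a)-Q_t(a)$ tend to $0$. For large $t$ we also have $K(\pi_t)\ge4$ and, by condition 4,

$$
Q_t(k)>Q_t(l)\ \Longrightarrow\ \pi_t(k)-\pi_t(l)\ge Q_t(k)-Q_t(l). \tag{5}
$$

We now check (2) for large $t$. The calculations use only properties of the $\mathcal F_t$-measurable pair $(\pi_t,Q_t)$, so they involve no conditioning on $C$.

Let $i$ maximise and $j$ minimise $\pi_t$, breaking ties by index, and put $d=\pi_t(i)-\pi_t(j)$. By (5), $i$ also maximises $Q_t$, $j$ also minimises $Q_t$, and $X_t\le d$.

**The range has no downward drift.** We have

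$$
e_t(i)-e_t(j)=K(\pi_t)\,d+\pi_t(i+1)-\pi_t(j+1)-X_t\ \ge\ 4d-d-d=2d.
$$

Since $X_t=Q_t(i)-Q_t(j)$ and $X_{t+1}\ge Q_{t+1}(i)-Q_{t+1}(j)$, the update rule gives

$$
\begin{aligned}
\mathbb E_t[\Delta_t]&\ge\alpha_t\bigl[\pi_t(i)e_t(i)-\pi_t(j)e_t(j)\bigr]\\
&=\alpha_t\bigl[\pi_t(j)\bigl(e_t(i)-e_t(j)\bigr)+d\,e_t(i)\bigr]\\
&\ge\alpha_t\,d\,\bigl[2\pi_t(j)+e_t(i)\bigr].
\end{aligned}
$$

The last bracket tends to $2/3$, so $\mathbb E_t[\Delta_t]\ge0$ for large $t$.

**The range keeps moving.** Let $Y=r_t-Q_t(i)$, and let $\mathbb E'$ denote expectation given $\mathcal F_t$ and $a_t=i$. Then $\mathbb E'[Y]=e_t(i)\to0$, and $\mathbb E'|Y|\ge\mathbb E'[Y^2]/B\ge\sigma^2/B$ for large $t$. So the positive part of $Y$ eventually satisfies

$$
\mathbb E'[Y_+]=\tfrac12\bigl(\mathbb E'|Y|+\mathbb E'[Y]\bigr)\ge\frac{\sigma^2}{3B}.
$$

If $a_t=i$ and $Y>0$, the largest Q-value rises by $\alpha_tY$ and the smallest is unchanged. Therefore, for large $t$,

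$$
\mathbb E_t[\Delta_t^2]\ \ge\ \pi_t(i)\,\alpha_t^2\,\mathbb E'[Y_+^2]\ \ge\ \frac{\alpha_t^2}{4}\Bigl(\frac{\sigma^2}{3B}\Bigr)^2\ \ge\ \frac{\kappa^2\sigma^4}{36B^4}\,b_t^2.
$$

Thus, up to a null set, $C$ is contained in the event of Lemma 2. So $\mathbb P(C)=0$. ∎

## 4 Discussion

**What has been simplified.** Lemma 2 replaces Lemma 13 of Bell et al., whose proof combines time blocks with endpoints $2^{2^n}$, a martingale central limit theorem, a no-return estimate and a Borel–Cantelli argument. It also avoids the two stages of the usual stochastic approximation proof, and it needs no stopping times. Because $\lambda_n$ is normalised over a finite window, one argument covers both finite and infinite $\sum_t b_t^2$.

The application is shorter too. Using the range of the Q-values, instead of the sum of their three absolute differences, leaves a single drift estimate that also handles ties. Since Lemma 2 asks for a second moment rather than a variance, the noise estimate needs only upward moves of the largest Q-value.

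**The assumptions.** Condition 4 is used only through (5), so it is enough for the ratios to be eventually at least $1$. The following examples show that greediness, accuracy and noise are each needed. Condition 4 holds vacuously in all three.

- *Greediness.* Take $\alpha_t=1/(t+1)$ and $\pi_t=(1-2\varepsilon_t,\varepsilon_t,\varepsilon_t)$ with $\varepsilon_t=1/\log(t+10)$. The policy converges, and the Q-values are accurate by Proposition 3.
- *Accuracy.* Merely playing every action infinitely often is not enough. Let the rewards lie in $[-L,L]$, and take an $\varepsilon_t$-greedy agent with $Q_0=(0,-4L,-4L)$ and $\alpha_t=\varepsilon_t=1/(t+4)$, breaking ties by index. The sum of $\alpha_t$ over exploratory rounds has mean below $1/3$, so with positive probability it is at most $1/2$. In that case actions $2$ and $3$ keep Q-values below $-L$ forever, and $\pi_t\to(1,0,0)$.
- *Noise.* With deterministic rewards, a softmax agent started at $Q_0=q_u$ plays $u$ forever.

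We make no claim about history-dependent learning rates that violate condition 1.

## A Q-value convergence

This appendix derives condition 3 of Theorem 1 from the standard conditions on exploration and step sizes. The result is the case of Bell et al.'s Theorem 11 that concerns us. The proof uses the familiar device of absorbing the tail of the noise into the iterate.

**Proposition 3.** *In the setting of Section 1.1, suppose that condition 1 of Theorem 1 holds. Suppose also that, almost surely, $\sum_t\alpha_t^2<\infty$ and $\sum_t\alpha_t\mathbf 1[a_t=a]=\infty$ for every action $a$. Then the Q-values are accurate in the limit.*

*Proof.* Fix $a$, and put $\beta_t=\alpha_t\mathbf 1[a_t=a]$. The variables $\xi_t=\beta_t(r_t-q_{\pi_t}(a))$ are martingale differences with $|\xi_t|\le B\bar\alpha_t$, and $\sum_t\bar\alpha_t^2<\infty$ by condition 1. An $L^2$-bounded martingale converges almost surely (Williams, 1991, Chapter 12), so the tails $S_t=\sum_{s\ge t}\xi_s$ exist and tend to $0$. By (1), the sequence $V_t=Q_t(a)+S_t$ satisfies

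$$
V_{t+1}=(1-\beta_t)V_t+\beta_t\bigl(q_{\pi_t}(a)+S_t\bigr).
$$

Suppose $\pi_t\to\pi_\infty$, and write $\ell=q_{\pi_\infty}(a)$. Given $\varepsilon>0$, choose $m$ such that $|q_{\pi_t}(a)+S_t-\ell|\le\varepsilon$ for all $t\ge m$. By induction,

$$
|V_n-\ell|\le\varepsilon+|V_m-\ell|\prod_{t=m}^{n-1}(1-\beta_t).
$$

The product tends to $0$ because $\sum_t\beta_t=\infty$. Hence $V_n\to\ell$, and so $Q_n(a)\to\ell$. ∎
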